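\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Regret Analysis for Multi-player Bandits with Collision-Dependent Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the EC3 algorithm of Shi and Shen for multi-player multi-armed bandits (MP-MAB) in which collisions lower the mean reward and cannot be sensed. We give a short proof of their main theorem, covering both the instance-dependent and the instance-independent regret bound, for the unmodified algorithm. The central observation is that, after the first phase, the $s$-th pull of a sub-optimal arm costs at most $16\sqrt{6\log(T)/s}$, including the loss from the optimal arm that it displaces. One sum over $s$ then gives both bounds, and the missed pulls of optimal arms need no separate analysis. The leading constant falls from about $2214$ to $1536$, and the leading instance-independent term improves from order $K\sqrt{T\log T}$ to order $\sqrt{M(K-M)T\log T}$.
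\end{abstract}

\section{Introduction}

In the multi-player multi-armed bandits (MP-MAB) problem, $M$ players share $K$ arms for $T$ time slots and have no explicit means of communication. The usual motivation is cognitive radio, where arms are channels and users who pick the same channel interfere. Shi and Shen \cite{ShiShen} studied the case in which such a collision reduces the mean reward, not necessarily to zero, and the players see only their rewards. Their Error-Correction Collision Communication (EC3) algorithm pools samples by sending coded messages through deliberate collisions. Their main result \cite[Theorem~2]{ShiShen} bounds its regret by a term of the centralized order plus a logarithmic communication cost.

The proof in \cite{ShiShen} has nine lemmas, and its hardest part concerns exploration. Following \cite{Anantharam}, the exploration regret is split into the cost of pulling sub-optimal arms and the cost of missing optimal ones. The second cost is expanded, using the elimination times of all arms, into a triple sum over optimal arms, sub-optimal arms and phases. That sum is then rearranged and telescoped.

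This paper shows that the split is unnecessary. Its contributions are the following.
\begin{itemize}
\item We charge all exploration loss after the first phase to pulls of sub-optimal arms, at a price that depends only on how often the arm has been pulled. The inequality $\sum_{s\le S}s^{-1/2}\le2\sqrt S$ then replaces the regret decomposition and Lemmas 6, 8 and 9 of \cite{ShiShen}.
\item We control all failures with one union bound, in place of three probability estimates. For estimation, it is enough to bound from below the difference between an optimal and a sub-optimal arm.
\item We recover the whole theorem, with a smaller leading term and the same remaining terms. No lemma of \cite{ShiShen} is used.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs. Sections~\ref{sec:model}--\ref{sec:alg} recall the model, the codes and the algorithm. Section~\ref{sec:theory} contains the analysis, and Section~\ref{sec:conc} concludes.

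\section{Related Work}\label{sec:related}

\textbf{MP-MAB with implicit communication:} EC3 descends from SIC-MMAB \cite{Boursier} and EC-SIC \cite{ECSIC}, which combine forced collisions with successive accepts and rejects \cite{SAR}. The exploration analysis described above goes back to \cite{Boursier}. From \cite{Boursier,ShiShen} we keep the use of a typical event, the confidence-interval reasoning behind elimination, the fact that sample sizes at most triple between phases, and the way messages are counted. Huang, Combes and Trinh \cite{Huang} remove prior knowledge of the means when collisions give zero reward, and analyze exploration along the lines of \cite{ECSIC}. Pacchiano, Bartlett and Jordan \cite{Pacchiano} allow an unknown collision mean, with a different algorithm and a larger leading term. The area is surveyed in \cite{Survey}. We know of no proof of the EC3 bound other than the original one.

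\textbf{Combinatorial bandits:} The idea of pairing each sub-optimal arm played with an optimal arm left out is taken from the work of Kveton et al.\ on matroid bandits \cite{Kveton}. Rejwan and Mansour \cite{Rejwan} use it for an accept-and-reject algorithm. Both papers track which optimal arm is displaced and sum over the ordered gaps. Our charge is the same for every displaced arm, so that step is not needed. Wen, Han and Zhou \cite{Wen} also bound the instantaneous regret of an elimination algorithm through its active arms. These works concern centralized algorithms.

\textbf{Standard tools:} Drawing rewards in advance, concentrating a difference of sample means and summing confidence widths are textbook devices \cite{Lattimore}. We use the following tail bound \cite[Ch.~5]{Lattimore}. If $\bar Z$ is the average of $s$ independent centered $\sigma$-subgaussian variables and $\varepsilon\ge0$, then
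\begin{equation}\label{eq:tail}
\mathbb P(\bar Z\ge\varepsilon)\le\exp\left(-s\varepsilon^2/(2\sigma^2)\right).
\end{equation}

\section{MP-MAB Model and Problem Formulation}\label{sec:model}

There are $K\ge2$ arms, $M\le K$ labeled players and a known horizon $T\ge2$. In each slot, every player pulls an arm and observes only her reward. The reward of arm $k$ has mean $\mu_k\in[0,1]$ if one player pulls it, and mean $\nu_k$ if several do. The players know bounds $\nu_{\max}$ and $\mu_{\min}$ with $\nu_k\le\nu_{\max}<\mu_{\min}\le\mu_k$ for all $k$. Rewards are nonnegative, independent across arms and slots, and $\sigma$-subgaussian. We take $\sigma=1$, the normalization under which \cite[Theorem~2]{ShiShen} is stated.

For the analysis, number the arms so that $\mu_1\ge\dots\ge\mu_K$, breaking ties arbitrarily. Arms $i\le M$ are \emph{optimal} and arms $j>M$ are \emph{sub-optimal}. Put $\Delta_c=\mu_1-\min_k\nu_k$ and, if $M<K$, put $\Delta=\mu_M-\mu_{M+1}$.

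The \emph{loss} of a slot is $\mu_1+\dots+\mu_M$ minus the players' total mean reward given their actions. It never exceeds $M\Delta_c$. The regret $R(T)$ is the expected total loss of the $T$ slots.

\section{Implicit Communication}\label{sec:info}

A sender transmits a bit by colliding, or not colliding, with a receiver who stays on a fixed arm. The receiver's rewards are the output of a noisy memoryless channel. For a rate $R$ in bits, the random coding exponent of the channel has the form
\[
E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\log2\},
\]
where $E_0$ is Gallager's function and $E_0(1)>0$. A random code of length $N$ conveys any given $L$-bit message with error probability at most $\exp(-NE_r(L/N))$ \cite[Chs.~5 and 7]{Gallager}.

The codes are an input to EC3, and we take them as in \cite[Sec.~IV-B and App.~A]{ShiShen}. With $E_r$ the worst-case exponent for the arms, an $L$-bit message occupies
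\[
N'(L)=\min\{N\ge1: NE_r(L/N)\ge\log T\}
\]
slots and is decoded incorrectly with probability at most $1/T$.

The function $N'$ is nondecreasing, and the choice $\rho=1$ shows that $N'(1)=O(\log T)$. Moreover,
\begin{equation}\label{eq:code}
N'(L)\le2N'(1)\qquad\text{if }L\le2+\log_2T.
\end{equation}
Indeed, some $\rho\in[0,1]$ satisfies $N'(1)E_0(\rho)\ge\log T+\rho\log2$, and twice the right side is at least $\log T+\rho L\log2$.

\section{The EC3 Algorithm}\label{sec:alg}

This section restates the algorithm of \cite{ShiShen}, as it runs while messages are decoded correctly. Player 1 is the leader and the others are followers. An arm is \emph{active} until it is accepted or rejected. After initialization, each phase $p=1,2,\dots$ consists of exploration followed by communication. It starts with $K_p$ active arms and $M-M_p$ accepted arms. When $M$ arms have been accepted, the players exploit them, one arm each, until time $T$.

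\subsection{Initialization Phase}
The leader learns $M$ from $K-1$ one-bit messages, one for each potential follower. She then sends $M$ to each follower.

\subsection{Exploration Phase}
Each accepted arm is held by its own player. The other $M_p$ players cycle through the active arms without colliding. Each of them collects a \emph{batch} of $n_p=2^p\lceil\log T\rceil$ rewards from each active arm, which takes $K_pn_p$ slots in all. At the end, every active arm has $T_p=\sum_{q\le p}M_qn_q$ samples. Since $M_pn_p\le2M_{p-1}n_{p-1}\le2T_{p-1}$,
\begin{equation}\label{eq:triple}
T_p\le3T_{p-1}\qquad\text{for }p\ge2.
\end{equation}

\subsection{Communication Phase}
Let
\[
B(s)=\sqrt{\frac{2\log T}{s}},\qquad L_p=1+\left\lceil\log_2\frac1{B(T_p)}\right\rceil .
\]
For each active arm $k$, every follower sends the leader the mean of all her samples of $k$, quantized to $L_p$ bits. For a mean in $[0,2)$, the quantization error is at most $B(T_p)$. The leader averages these values and her own, weighted by sample size, to obtain $\bar\mu_k$.

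Say that $k$ \emph{beats} $k'$ if $\bar\mu_k-\bar\mu_{k'}\ge4B(T_p)$. An active arm is accepted if it beats at least $K_p-M_p$ active arms. It is rejected if at least $M_p$ active arms beat it. Accepted arms are among the $M_p$ with the largest estimates and rejected arms are not, so $0\le M_{p+1}\le K_{p+1}$.

The leader then sends each follower the numbers of newly accepted and rejected arms, followed by their indices. We call these messages, and those of the initialization, \emph{control messages}. Each has at most $\lceil\log_2K\rceil$ bits. An index is sent to a follower at most once, so the initialization and the first $H$ phases use at most
\begin{equation}\label{eq:count}
\begin{gathered}
MKH\text{ batches},\qquad MKH\text{ quantized means},\\
2MH+2K+MK\text{ control messages}.
\end{gathered}
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[\textbf{No-sensing regret}]\label{thm:main}
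Suppose that $M<K$ and $\Delta>0$. Let $h=2\log_2(8\sqrt6/\Delta)$ and $L_\Delta=1+\lceil\log_2(8\sqrt3/\Delta)\rceil$. Then EC3 satisfies
\begin{equation}\label{eq:dep}
\begin{aligned}
R(T)\le{}&\sum_{j>M}\frac{1536\log T}{\mu_M-\mu_j}+hM^2K\Delta_cN'(L_\Delta)\\
&+(2M^2h+2MK+M^2K)\Delta_cN'(\lceil\log_2K\rceil)\\
&+6M^2K\Delta_c\log_2T.
\end{aligned}
\end{equation}
For every instance, including those with $\Delta=0$ or $M=K$,
\begin{equation}\label{eq:indep}
\begin{aligned}
R(T)\le{}&79\sqrt{M(K-M)T\log T}\\
&+6M^2K\Delta_c\,(N'(1)+1)\log_2T.
\end{aligned}
\end{equation}
In particular, $R(T)=O(K\sqrt{T\log T})$.
\end{theorem}

Bound \eqref{eq:dep} is that of \cite[Theorem~2]{ShiShen} with $1536$ in place of $113\cdot8\sqrt6\approx2214$. Our $L_\Delta$ is written $L_H$ there. As in \cite{ShiShen}, the last statement concerns $T\to\infty$ for fixed $M$, $K$ and channel. It follows from \eqref{eq:indep} because $\sqrt{M(K-M)}\le K/2$ and the second term is $O(\log^2T)$, uniformly in the gaps.

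We now prove the theorem. The exploration argument is given in this section, and Lemmas~\ref{lem:typical}, \ref{lem:active} and~\ref{lem:comm} are proved in the appendices.

If $T\le6MK\log_2T$, both bounds follow from $R(T)\le MT\Delta_c$. We therefore assume $T>6MK\log_2T$, which gives
\[
K\le T,\qquad\log_2T\ge4,\qquad2\le\lceil\log T\rceil\le\log_2T.
\]

For each arm $k$, draw in advance the i.i.d.\ sequence $X_{k,1},X_{k,2},\dots$ from which its collision-free exploration rewards are read. A \emph{fault} is a wrongly decoded message or a batch with average at least $2$. Before the first fault, the algorithm runs as described and all sample means lie in $[0,2)$. Any phase $p$ begun in that period has $p\le\log_2T$, since for $p\ge2$ the previous phase took at least $n_{p-1}\ge2^p$ slots.

The \emph{typical event} $\mathcal E$ is that no fault occurs by time $T$ and
\begin{equation}\label{eq:pair}
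\frac1s\sum_{u=1}^s(X_{i,u}-X_{j,u})>\mu_i-\mu_j-2B(s)
\end{equation}
for all $i\le M<j$ and $1\le s\le T$.\footnote{Requiring this for every $s$ accounts for the dependence of $T_p$ on earlier rewards. We also treat phase 1 separately, because \eqref{eq:triple} does not apply to it. The proofs of Lemmas 4 and 5 in \cite{ShiShen} pass over these two points.}

\begin{lemma}\label{lem:typical}
$\mathbb P(\mathcal E^c)\le4MK\log_2(T)/T$.
\end{lemma}

\subsection{Exploration Regret}

Arms that stay active must be close to the boundary between optimal and sub-optimal arms. To quantify this, let
\[
w(s)=8B(s/3)=\sqrt{384\log(T)/s}.
\]

\begin{lemma}\label{lem:active}
On $\mathcal E$, no sub-optimal arm is accepted and no optimal arm is rejected. In a phase $p\ge2$, every active optimal arm $i$ satisfies $\mu_i-\mu_{M+1}<w(T_p)$, and every active sub-optimal arm $j$ satisfies $\mu_M-\mu_j<w(T_p)$.
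\end{lemma}

Let $R^{\rm expl}$ be the total loss of the exploration slots in phases $p\ge2$. The last phase may be cut short by the horizon.

\begin{lemma}\label{lem:expl}
On $\mathcal E$, we have $R^{\rm expl}\le79\sqrt{M(K-M)T\log T}$. If $\Delta>0$, then also
\[
R^{\rm expl}\le\sum_{j>M}\frac{1536\log T}{\mu_M-\mu_j}.
\]
\end{lemma}

\begin{proof}
In an exploration slot of phase $p\ge2$, the players occupy $M$ distinct arms. Match the sub-optimal arms played, in any way, with the equally many optimal arms not played. The loss of the slot is the sum of $\mu_i-\mu_j$ over the matched pairs $(i,j)$.

Accepted arms are always played and rejected arms never are. By Lemma~\ref{lem:active}, both arms of a pair are therefore active. If this is the $s$-th exploration pull of $j$, then $s\le T_p$, and
\[
\mu_i-\mu_j\le(\mu_i-\mu_{M+1})+(\mu_M-\mu_j)<2w(T_p)\le2w(s).
\]
Charge this loss to $j$. If $j$ is ever charged, let $S_j$ be its total number of exploration pulls. Its charges add up to at most
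\[
\sum_{s=1}^{S_j}2w(s)\le4\sqrt{384S_j\log T}=\frac{1536\log T}{w(S_j)}.
\]
At most $K-M$ arms are charged and $\sum_jS_j\le MT$, so the first bound follows from the Cauchy--Schwarz inequality and $4\sqrt{384}<79$. Lemma~\ref{lem:active}, applied in the phase of the last exploration pull of $j$, gives $w(S_j)>\mu_M-\mu_j$. This proves the second bound.
\end{proof}

\subsection{Initialization and Communication Regret}

Let $R^{\rm comm}$ be the total loss of the initialization and communication slots. It is bounded by counting those slots.

\begin{lemma}\label{lem:comm}
On $\mathcal E$, we have $R^{\rm comm}\le6M^2K\Delta_cN'(1)\log_2T$. If $\Delta>0$, then also
\begin{align*}
R^{\rm comm}\le{}&hM^2K\Delta_cN'(L_\Delta)\\
&+(2M^2h+2MK+M^2K)\Delta_cN'(\lceil\log_2K\rceil).
\end{align*}
\end{lemma}

\subsection{Putting Everything Together}

On $\mathcal E$, exploitation has no loss, by Lemma~\ref{lem:active}. The first exploration phase has $2K\lceil\log T\rceil$ slots, so it loses at most $2MK\Delta_c\log_2T$. All other slots are covered by Lemmas~\ref{lem:expl} and~\ref{lem:comm}. By Lemma~\ref{lem:typical}, the event $\mathcal E^c$ contributes at most
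\[
MT\Delta_c\,\mathbb P(\mathcal E^c)\le4M^2K\Delta_c\log_2T
\]
to the regret. Hence
\[
R(T)\le\mathbb E\big[(R^{\rm expl}+R^{\rm comm})\mathbf 1_{\mathcal E}\big]+6M^2K\Delta_c\log_2T.
\]
The first bounds of Lemmas~\ref{lem:expl} and~\ref{lem:comm} give \eqref{eq:indep}, and the second bounds give \eqref{eq:dep}. This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}\label{sec:conc}

Both regret bounds for EC3 follow from one estimate for the cost of a single pull. Accepted arms are always played, so a sub-optimal arm can displace only an active arm, and the means of all active arms lie within a few confidence widths of each other. The rest of the proof is a union bound and a count of messages.

\appendices

\section{Proof of Lemma~\ref{lem:typical}}

\begin{proof}
After centering, $X_{j,u}-X_{i,u}$ is $\sqrt2$-subgaussian. By \eqref{eq:tail}, each instance of \eqref{eq:pair} fails with probability at most $\exp(-sB(s)^2)=T^{-2}$. There are at most $MKT$ instances, so together they contribute at most $MK/T$.

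Next, list the messages and batches that begin by time $T$ and before any fault, in order of their starting times. Given the past, each is a fault with probability at most $1/T$. For a message, this is the guarantee of the code. For a batch, \eqref{eq:tail} and $\mu_k\le1$ give the bound $e^{-n_p/2}\le1/T$. By \eqref{eq:count}, with $H\le\log_2T$ and $K\ge2$, the list has at most $3MK\log_2T+3MK$ entries. The first fault, if there is one, is on the list. Therefore
\[
\mathbb P(\mathcal E^c)\le\frac{3MK\log_2T+4MK}{T}\le\frac{4MK\log_2T}{T}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:active}}

\begin{proof}
Consider the decisions of a phase $p$, made by time $T$, and assume inductively that all earlier decisions were correct. Then $M_p$ active arms are optimal and $K_p-M_p$ are sub-optimal. A slot gives at most one sample of each arm, so $T_p\le T$. Each $\bar\mu_k$ is within $B(T_p)$ of the average of $X_{k,1},\dots,X_{k,T_p}$. Thus \eqref{eq:pair} gives, for active arms $i\le M<j$,
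\[
\bar\mu_i-\bar\mu_j>\mu_i-\mu_j-4B(T_p).
\]
Consequently,
\begin{enumerate}
\item[(a)] $j$ does not beat $i$;
\item[(b)] if $i$ does not beat $j$, then $\mu_i-\mu_j<8B(T_p)$.
\end{enumerate}

By (a), a sub-optimal arm beats at most $K_p-M_p-1$ arms, so it is not accepted. Likewise, an optimal arm is beaten by at most $M_p-1$ arms, so it is not rejected. This completes the induction.

An optimal arm $i$ that stays active fails to beat some active sub-optimal arm, so (b) gives $\mu_i-\mu_{M+1}<8B(T_p)$. If a sub-optimal arm $j$ stays active, some active optimal arm fails to beat it, so (b) gives $\mu_M-\mu_j<8B(T_p)$. Finally, $8B(T_p)\le w(T_{p+1})$ by \eqref{eq:triple}.
\end{proof}

\section{Proof of Lemma~\ref{lem:comm}}

\begin{proof}
Let $H\le\log_2T$ be the number of phases begun by time $T$. By \eqref{eq:count}, there are at most $2MKH+3MK\le3MK\log_2T$ messages. Means are sent in phase $p$ only if $T_p\le T$, and also $K\le T$, so every message has at most $2+\log_2T$ bits. By \eqref{eq:code}, it occupies at most $2N'(1)$ slots. Each slot loses at most $M\Delta_c$, which gives the first bound.

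For the second bound, \eqref{eq:count} leaves two claims to check: that $H\le h$, and that the quantized means occupy at most $hMKN'(L_\Delta)$ slots. If $H\le1$, the means occupy at most $2MKN'(1)$ slots, and both claims follow from $h\ge2$.

If $H\ge2$, some optimal arm is active in phase $H$, so Lemma~\ref{lem:active} gives $\Delta<w(T_H)$. Hence
\[
2^H\le\frac{T_H}{\log T}<\frac{384}{\Delta^2}=2^h,
\qquad\frac1{B(T_H)}<\frac{8\sqrt3}{\Delta}.
\]
Thus $H\le h$ and $L_p\le L_\Delta$ for every $p\le H$, which proves both claims.
\end{proof}

\end{document}
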